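# What Must Federated Learning Reveal to Match Centralized Learning? A Sharp Trade-off between Clients, Local Data and Exposed Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) promises centralized accuracy without the transfer of raw data. Chen et al. (2026) argued from PAC-Bayesian bounds for FedAvg that FL falls behind under equal resources, and that only more clients or more local data can help. We determine the gap for almost every hypothesis class and over all interactive protocols, with no limit on rounds, message length or computation. Suppose the class has $2^d$ hypotheses and each of $n$ clients holds $m$ examples of $b$ bits, where $b\gg m+\log(nd)$. Then every accurate protocol exposes $d-m-\log_2 n-O(\log bd)$ training examples. They can be reconstructed exactly from the transcript, using a hint of $O(m+\log nbd)$ bits each. A three-round protocol matches this count up to the logarithmic term. Thus one more example per client is worth one doubling of the federation, and further rounds or larger models do not help. We also find the PAC-Bayesian cost of the federated transcript, including its leading constant.

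## 1 INTRODUCTION

In centralized learning, a server pools the training data and releases a model. In FL, the data stay with the clients, who exchange messages with the server (McMahan et al., 2017). The purpose is to obtain the same model without handing over the examples.

Chen et al. (2026) asked when this succeeds. They compared PAC-Bayesian upper bounds for FedAvg and centralized SGD and reached three conclusions. A gap exists under equal resources. More rounds and larger models cannot close it. More clients or more local data can, and local data are more efficient.

A comparison of upper bounds for one algorithm cannot show that FL is inherently inferior. In fact, unrestricted FL has no gap, because clients can encode their examples in their updates. A statement about all algorithms must therefore measure how far a protocol remains federated. We ask: ***Given the same data as a centralized learner, how many raw examples must a federation give away to generalize as well?***

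For almost every class, the answer is the positive part of
$$\Delta=d-m-\log_2 n,$$
up to an additive logarithmic term. Our contributions are the following.

1. **Reconstruction is unavoidable.** About $\Delta$ examples can be reconstructed from the transcript of any protocol, with probability essentially at least its advantage over random guessing. An explicit class of polynomial-size circuits satisfies this with $d/2-2m-\log_2 n$ in place of $\Delta$.
2. **The PAC-Bayesian gap is determined.** With subexponentially many clients, the least KL complexity of a transcript that achieves risk $r$ is $(1-2r+o(1))\,b(d-m)$ bits. A centralized learner releases only $d$ bits.
3. **The bound is attained.** Three rounds and about $\Delta$ published examples suffice. Up to logarithmic terms, FL matches centralized learning without exposing an example if and only if $m+\log_2 n\ge d$.

## 2 RELATED WORKS

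### 2.1 Leakage in Federated Learning

Gradient inversion recovers examples from the updates of particular algorithms (Zhu et al., 2019). Zhang et al. (2022) bound the utility lost by distorting such updates. We show that, for most classes, no redesign of the messages prevents reconstruction. Brown et al. (2021) construct tasks on which every accurate *model* memorizes its data. Here the learned model carries almost no information about the training inputs, and federation alone forces the exposure.

### 2.2 Lower Bounds for Distributed Learning

Balcan et al. (2012) show that proper distributed learning of parities needs quadratic communication. Exponential lower bounds are known under local privacy (Kasiviswanathan et al., 2011) and for short messages or queries computed from batches of examples (Steinhardt et al., 2016; Feldman and Ghazi, 2017). Braverman et al. (2016) bound the information cost of interactive statistical estimation.

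The closest quantitative results concern memory. Raz (2016) and Garg et al. (2018) show that a streaming learner may need memory comparable to the whole dataset. Lyu et al. (2023) extend this to a constant number of passes. Recent preprints treat a growing number of passes (arXiv:2612.46031) and the optimal dependence on label noise (arXiv:2612.49123). These results limit how many bits are stored or sent, so they leave open whether long messages could be useful and still hide the examples. We rule this out and find the sharp dependence on $m$ and $n$. Appendix A summarizes the comparison.

### 2.3 Techniques

Our regularity condition is a batch version of the two-source extractor property (Chor and Goldreich, 1988), which Garg et al. (2018) used for memory bounds. The auditor in our proof adapts the heavy-query eavesdropper of Impagliazzo and Rudich (1989) and Barak and Mahmoody (2009). Bounding a likelihood ratio only from below is the H-coefficient method (Patarin, 2008). Summing second-order errors over parties is in the spirit of Jayram (2009). We do so with a separately convex potential, following the method of Burkholder (1984).

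## 3 PRELIMINARIES

### 3.1 Generalization Error

Logarithms are to base 2 unless written $\ln$. A class consists of functions $h_\theta:\{0,1\}^b\to\{\pm1\}$, indexed by $\theta\in\Theta=\{0,1\}^d$. The target $\theta^*$ is uniform on $\Theta$. An example is $z=(x,h_{\theta^*}(x))$ with $x$ uniform. A predictor $\hat h$, which need not belong to the class, has risk
$$\mathcal R=\Pr_x[\hat h(x)\ne h_{\theta^*}(x)].$$

A *sample* $S$ is a set of labeled examples with distinct inputs. We write
$$L_S(\theta)=\prod_{(x,y)\in S}\bigl(1+y\,h_\theta(x)\bigr)=2^{|S|}\,\mathbf 1\{h_\theta\text{ agrees with }S\}.$$

### 3.2 PAC-Bayesian Upper Bound

**Lemma 1** (McAllester, 1999, in the form used by Chen et al., 2026). *Fix a prior $P$. With probability at least $1-\delta$ over $N$ i.i.d. examples, the risk of every posterior $Q$ exceeds its empirical risk by at most $\sqrt{\mathcal G}$, where*
$$\mathcal G=\frac{\mathrm{KL}(Q\|P)+\ln(N/\delta)+2}{2N-1}.$$

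We use this lemma only to define $\mathcal G$.

## 4 THEORETICAL ANALYSIS

This section states the results. Appendix B lists the notation, and Appendix C contains all proofs.

### 4.1 Problem Setup

Each of $n$ clients holds $m$ independent examples. Let $S_i$ be the set of distinct examples of client $i$. The centralized learner holds all $N=nm$ examples. Throughout, $d$ exceeds an absolute constant and
$$1\le m\le d,\qquad nm\ge 2d,\qquad b\ge C_0\bigl(m+\log(nd)\bigr),\tag{1}$$
where $C_0$ is a large absolute constant.

In a *protocol*, the messages so far determine whether to stop and, if not, who speaks next. The speaker's message is a randomized function of its own data and the earlier messages. The server holds no data, and its random choices count as messages. The predictor $\hat h$ is a function of the transcript $\Pi$. The number and lengths of the messages are finite but otherwise unrestricted. This covers finite-precision FedAvg on any architecture, stateful clients, partial participation, and peer-to-peer methods whose traffic is observed.

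**Definition 1.** A *$(k,s)$-decoder* maps a transcript and a hint of $ks$ bits to $k$ distinct pairs $(i,z)$. The event $\mathsf{Rec}$ occurs if, for some hint, all $k$ pairs satisfy $z\in S_i$.

The hint accounts for protocols that publish an example among decoys. A short hint is useless by itself. If the transcript is independent of the training inputs, a union bound gives
$$\Pr(\mathsf{Rec})\le (m\,2^{s-b})^k.\tag{2}$$

### 4.2 Exposure under Equal Resources

**Assumption 1** (regular class). *There are $\Gamma,M\ge1$ and $\tau\in[0,1]$ with the following property. For every $V\subseteq\Theta$ and $w:V\to[-1,1]$, there is a set $Z$ of at most $M$ inputs such that every sample $S$ with $|S|\le m$ and no input in $Z$ satisfies*
$$\Bigl|\sum_{\theta\in V}w(\theta)\bigl(L_S(\theta)-1\bigr)\Bigr|\le\tau|V|+\sqrt\Gamma\,\|w\|_2+\Gamma.\tag{3}$$

In words, a sample cuts any large set of hypotheses in the expected proportion, unless it contains one of a few special inputs. Call a class *typical* if it has both properties in part (a) below.

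**Lemma 2.**

*(a) All but a $2^{1-d}$ fraction of classes have the following two properties.*

- *Assumption 1 holds with $\Gamma=2^{m+2}m(b+2)$, $\tau=1/(2nd^5)$ and $\log M=O(m+\log nd)$.*
- *Any two hypotheses agree on at most a $\frac12+\frac1{4d}$ fraction of inputs.*

*(b) For even $d$, there is an explicit class, with $h_\theta(x)$ computed by a circuit of size $\mathrm{poly}(b,d)$, that satisfies Assumption 1 with $\Gamma=3bd\,4^m2^{d/2}$, $\tau=0$ and $M=m2^{d/2}$.*

The next theorem is our main lower bound.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds under Assumption 1. Let $k\ge1$ be an integer, let $\tau+\Gamma2^{k-d}\le\rho\le1$, and suppose that $s=\lceil C(m+\log(nbkM/\rho))\rceil$ is at most $b$. Then every protocol has a $(k,s)$-decoder with*
$$\mathbb E\bigl[(1-2\mathcal R)_+\,\mathbf 1\{\mathsf{Rec}\text{ fails}\}\bigr]\le Ck\,(\sqrt\rho+n\rho).$$

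**Corollary 4.** *Consider a typical class and an integer $1\le k\le\Delta-\log(bd^7)$. Every protocol has a $(k,s)$-decoder, with $s=O(m+\log nbd)$ and $s\le b/2$, such that*
$$\Pr(\mathsf{Rec})\ge1-2\,\mathbb E\mathcal R-1/d.\tag{4}$$
*For the explicit class with $b\ge C_0d$, the same inequality holds for $1\le k\le d/2-2m-\log(nbd^7)$, with $s=O(d)$.*

**Remark 1.** The lower bound has the following scope.

- **Non-IID data.** The proof of Theorem 3 needs only that the clients' inputs are independent of one another and of $\theta^*$, and that no input has probability above $2^{-s}$ of lying in a given $S_i$ or of being the test point. The input distributions may otherwise differ arbitrarily.
- **Label noise.** Clients can add noise to their own labels, so the bound persists under random label noise. We do not claim it is sharp there.
- **Cryptography.** The decoder is computationally unbounded and sees all traffic. The theorem is therefore consistent with secure aggregation (Bonawitz et al., 2017). It shows that protection must come from computational hardness, hidden keys or channels, or trust.

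### 4.3 PAC-Bayesian Generalization Gap

Apply Lemma 1 to what each learner discloses. For the centralized learner, $Q$ is the law of the released model given the data. For FL, $Q$ is the law of the transcript given the data. Let $\mathcal G_{Cen}(r)$ and $\mathcal G_{Fed}(r)$ be the infima of $\mathbb E\,\mathcal G$ over all priors and all learners of the given type with $\mathbb E\mathcal R\le r$.

**Theorem 5.** *Fix $r\in(0,\frac12)$. Let $d\to\infty$ with $m+\log(nbd)=o(b)$ and $\log(nbd)=o(d-m)$. For typical classes, the least expected KL term is at most $d\ln2$ for centralized learning and equals $(1-2r+o(1))\,b(d-m)\ln2$ for FL. Consequently,*
$$\mathcal G_{Fed}(r)-\mathcal G_{Cen}(r)=(1-2r+o(1))\,\frac{b\,(d-m)\ln2}{2nm}.$$
*This remains true if the prior may depend on $\theta^*$.*

**Remark 2.** The quantity $b(d-m)$ is the raw size of the examples that one client lacks. No protocol improves, even by a constant factor, on publishing them with probability about $1-2r$. This gap belongs to the transcript, since the final model can be described in $d$ bits in both settings. The next subsection gives a gap in the risk itself.

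### 4.4 Strategies for Closing the Gap

**Theorem 6.** *For a typical class, there is a deterministic protocol with at most three rounds that outputs $\theta^*$ with probability $1-O(1/d)$. It publishes at most $(\Delta+6\log d)_+$ examples. Apart from these, each client sends at most $m$ bits.*

*Moreover, consider any decoder that outputs $k'$ distinct pairs using $H$ hint bits in total. The probability that some hint yields at least $j$ unpublished training examples is at most $2^H(k'nm\,2^{m-b})^j$.*

Call a protocol *confidential* if $\Pr(\mathsf{Rec})\le1/d$ for every $(1,\lfloor b/2\rfloor)$-decoder. This asks only that no example be recoverable from the transcript and a hint of half its length.

**Corollary 7.** *For a typical class, centralized learning has expected risk at most $e2^{-d}$. With the same data:*

*(i) If $m+\log n\le d-\log(2bd^7)$, every confidential protocol has expected risk at least $\frac12-\frac1d$.*

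*(ii) If $m+\log n\ge d+6\log d$, some confidential three-round protocol has expected risk $O(1/d)$.*

**Remark 3.** For typical classes, these results give each conclusion of Chen et al. (2026) a form that holds for all algorithms.

- **Gap existence.** Below the threshold, the centralized learner is almost always exact and confidential FL is at chance.
- **Rounds and model size.** Neither appears in Theorem 3, so neither can close the gap.
- **Local data.** Each additional example per client lowers $\Delta$ by one.
- **Clients.** Lowering $\Delta$ by one requires doubling $n$. Adding local data is therefore exponentially more efficient than adding clients.

## 5 CONCLUSION

For almost every class, a federation that matches centralized learning gives away about $d-m-\log_2n$ of its examples, and this number suffices. Guarantees that FL can avoid such exposure must therefore use special structure in the class, or an assumption about trust or computation. Our explicit class attains only about half of the generic bound. Reaching the full bound with an explicit class, and finding the sharp law under label noise, remain open.

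# Supplementary Materials

## A Comparison with Existing Works

| Work | Algorithms covered | Conclusion |
|---|---|---|
| Chen et al. (2026) | FedAvg | Difference of upper bounds |
| Steinhardt et al. (2016); Feldman and Ghazi (2017) | Short messages or queries | Many clients or queries are needed |
| Braverman et al. (2016) | Interactive protocols | Information cost of estimation |
| Garg et al. (2018) and successors | Bounded-memory streaming | Large memory or many samples are needed |
| This paper | Interactive protocols of any length | Reconstruction of examples, with a sharp count |

## B Notations and Definitions

| Symbol | Meaning |
|---|---|
| $\langle F\rangle$ | $2^{-d}\sum_\theta F(\theta)$ |
| $\mathbb P_0,\mathbb E_0$ | Null law, with random labels |
| $\mathcal H_t$ | Messages and audit answers through step $t$ |
| $E_{i,t},U_{i,t}$ | Exposed and hidden parts of $S_i$ |
| $W_t,\ell_{i,t}$ | Likelihood factors of the exposed and hidden parts |
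| $\varepsilon$ | $\sqrt\rho+n\rho$ |

## C Full Proofs

### C.1 Proof of Lemma 2

Call a sample of size at most $m$ a *violator* for $(V,w)$ if it fails (3). The empty sample is never a violator. Suppose there are no $q$ violators with pairwise disjoint inputs. Then the inputs of a maximal disjoint family of violators form a valid set $Z$, of size at most $mq$.

**Part (a).** Choose all values $h_\theta(x)$ independently and uniformly. Fix $V$ of size $v\ge1$, a vector $w$ whose entries are multiples of $\tau2^{-m-1}$, and a sample $S$. The summands in (3) are independent and centered. They are bounded by $2^m$, and their total variance is at most $2^m\|w\|_2^2$. Put
$$u=\tau v/2+\sqrt\Gamma\|w\|_2+\Gamma,\qquad a=\tau^2v/4+\Gamma.$$
Then $u^2\ge a\|w\|_2^2$ and $u\ge a$. By Bernstein's inequality, the sum exceeds $u$ in absolute value with probability at most
$$2\exp\Bigl(-\frac{u^2}{2^{m+1}(\|w\|_2^2+u/3)}\Bigr)\le2e^{-a/2^{m+2}}\le2^{-m(b+1)}e^{-\tau^2v/2^{m+4}}.$$

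There are at most $2^{m(b+1)}$ nonempty samples, and samples with disjoint inputs give independent events. So the probability that some $q$ disjoint samples all exceed $u$ is at most $\exp(-q\tau^2v/2^{m+4})$. For each $v$, there are at most $(2^{d+m+3}/\tau)^v$ pairs $(V,w)$. Take
$$q=\bigl\lceil2^{m+4}\tau^{-2}\ln(2^{2d+m+4}/\tau)\bigr\rceil.$$
The total failure probability is then at most $\sum_{v\ge1}2^{-(d+1)v}\le2^{-d}$.

For a general $w$, round each entry toward zero. This changes the sum by at most $\tau v/2$ and does not increase $\|w\|_2$. Hence Assumption 1 holds with $M=mq$.

By Hoeffding's inequality and (1), the agreement bound fails with probability at most $4^d\exp(-2^b/(8d^2))\le2^{-d}$.

**Part (b).** We use the small-bias construction of Naor and Naor (1993) and Alon et al. (1992). View $x$ as an element of $\mathbb F_{2^b}$. Let $c(x)\in\mathbb F_2^{2bd}$ list the bits of $(1,x,\dots,x^{2d-1})$. For $\theta=(\alpha,\beta)\in(\mathbb F_{2^{d/2}})^2$, set
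$$h_\theta(x)=(-1)^{\mathrm{Tr}\left(\beta\sum_{j=0}^{2bd-1}c_j(x)\alpha^j\right)}.$$

Let $I$ be a nonempty set of at most $2d$ inputs. By the Vandermonde determinant, $\sum_{x\in I}c(x)\ne0$. Hence $\prod_{x\in I}h_\theta(x)=(-1)^{\mathrm{Tr}(\beta P_I(\alpha))}$ for a nonzero polynomial $P_I$ of degree below $2bd$. The sum of this product over $\theta$ equals $2^{d/2}$ times the number of roots of $P_I$.

Expand $L_S-1$ over the nonempty subsets of $S$. For samples $S,S'$ with disjoint inputs, this gives
$$\Bigl|\sum_\theta(L_S-1)(L_{S'}-1)\Bigr|\le2bd\,4^m2^{d/2}.$$
Also $\|L_S-1\|_2^2\le4^m2^d$. Suppose there were $q=2^{d/2}$ disjoint violators. Adding their sums with suitable signs and applying Cauchy–Schwarz would give
$$q\sqrt\Gamma\|w\|_2<\|w\|_2\bigl(q\,4^m2^d+q^2\,2bd\,4^m2^{d/2}\bigr)^{1/2}\le q\sqrt\Gamma\|w\|_2,$$
a contradiction. □

### C.2 Proof of Theorem 3

We add an auditor who asks about an example whenever it becomes slightly predictable. We then show that, until $k$ answers are positive, the examples that remain hidden reveal almost nothing about $\theta^*$.

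Set
$$\eta=\frac{\rho}{36n4^m},\qquad J=k+\frac{nm(b+1)}{\eta^2},\qquad K=\frac{2^{m+4}nMJ}{\rho}.$$
For $C$ large enough, $mK/\rho\le2^s\le2^b$. We treat the server's messages as messages of client 1 that ignore its data.

**The null law.** Under $\mathbb P_0$, the inputs have their usual law, and each client labels its distinct inputs by independent fair coins. Given $\theta^*=\theta$, the true law of the data has density $\prod_iL_{S_i}(\theta)$ with respect to $\mathbb P_0$.

**The auditor.** After each message, the auditor looks for a pair $(i,z)$, not yet asked about, with
$$\mathbb P_0(z\in S_i\mid\text{all messages and answers so far})\ge1/K.$$
It takes the first such pair in a fixed order and learns whether $z\in S_i$. It repeats this until no such pair remains. A positive answer *exposes* the example. The protocol ignores the audit.

Step $t$ consists of the $t$-th message and the audit after it. Let $\mathcal H_t$ be the resulting history. Let $E_{i,t}$ be the exposed part of $S_i$, and let $U_{i,t}=S_i\setminus E_{i,t}$.

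Given the data, the probability of a history is a product of one factor per client. So under $\mathbb P_0$, the clients' data remain independent given any history. A message changes only the speaker's conditional law, and the audit that follows questions only the speaker.

At the end of each step, every example has conditional probability below $1/K$ of lying in $U_{i,t}$. This also holds at $t=0$, because $mK\le2^b$. Thus, for any set $Z$ of inputs determined by $\mathcal H_t$,
$$\mathbb P_0(U_{i,t}\text{ has an input in }Z\mid\mathcal H_t)\le2|Z|/K.\tag{5}$$

Define the following functions of $\theta$:
$$W_t=\prod_iL_{E_{i,t}},\qquad\ell_{i,t}=\mathbb E_0[L_{U_{i,t}}\mid\mathcal H_t]\in[0,2^m],\qquad\ell_t=(\ell_{1,t},\dots,\ell_{n,t}).$$
By conditional independence, the likelihood ratio of $\mathcal H_t$ under $\theta$ against $\mathbb P_0$ is
$$\Lambda_t=W_t\prod_i\ell_{i,t}.$$

Call time $t$ *active* if, at all times up to and including $t$, fewer than $k$ examples are exposed and $\langle W\rangle\le2$. Stop at time $\sigma$, the first inactive time or the end of the protocol, whichever comes first. Only a step that exposes an example can end activity. At most $k$ such steps occur up to $\sigma$.

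At an active time, $W_t$ is a constant, at most $2^k$, times the indicator of a set $V$. Rescaling (3) gives the following statement. For every $w:\Theta\to[-1,1]$, there is a set $Z$ of at most $M$ inputs such that every sample $S$ of size at most $m$ that avoids $Z$ satisfies
$$|\langle W_tw(L_S-1)\rangle|\le2\rho+\sqrt{\rho\langle W_tw^2\rangle}\le4\sqrt\rho.\tag{6}$$
For any other sample of size at most $m$, the left side is at most $2^{m+1}$.

For $u\ge0$, let
$$g(u)=\frac{u-1}{u+1},\qquad\varphi(u)=(u-1)g(u)\ge g(u)^2.$$

**Lemma 8.** *At an active time, every client satisfies $\langle W_t\varphi(\ell_{i,t})\rangle\le6\rho$ and $\langle W_t|\ell_{i,t}-1|\rangle\le5\sqrt\rho$.*

*Proof.* Fix $w$ determined by $\mathcal H_t$, and average (6) over $S=U_{i,t}$ given $\mathcal H_t$. By (5), the samples that meet $Z$ contribute at most $2^{m+2}M/K\le\rho$. Hence
$$\langle W_tw(\ell_{i,t}-1)\rangle\le3\rho+\sqrt{\rho\langle W_tw^2\rangle}.$$
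Taking $w=\operatorname{sign}(\ell_{i,t}-1)$ gives the second claim. Taking $w=g(\ell_{i,t})$ shows that $y=\langle W_t\varphi(\ell_{i,t})\rangle$ satisfies $y\le3\rho+\sqrt{\rho y}$. Therefore $y\le6\rho$. □

Adding the first-order errors over clients would cost $n\sqrt\rho$. The following potential reduces this to $n\rho$, which gives the sharp dependence on $n$.

Let $f(u)=1+\tanh(2u)$. For $\ell\in[0,\infty)^n$ and $0\le i\le n$, put
$$X_i=\sum_{j\ne i}g(\ell_j),\qquad Y_i=\sum_{j\ne i}g(\ell_j)^2,$$
$$p_i=\bigl(f(X_i)-8Y_i\bigr)_+,\qquad G=f(X_0)+3\sum_j\varphi(\ell_j).$$
The index $j$ runs over $1,\dots,n$, so $i=0$ omits no client.

**Lemma 9.**

*(a) $0\le p_i\le\min\{2,\prod_{j\ne i}\ell_j\}$.*

*(b) $G$ is convex in each coordinate, and $|\partial_iG|\le13$.*

*(c) The functions $p_i/2$ and $\partial_iG/13$ are 18-Lipschitz in each coordinate.*

*(d) $|G-p_i|\le2|g(\ell_i)|+11\sum_j\varphi(\ell_j)$, where the first term is absent for $i=0$.*

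*Proof.* We have $0\le f(u)\le\min\{2,e^{2u}\}$, $0\le f'\le2$ and $|f''|\le4$. Also,
$$g'=\frac2{(1+u)^2},\qquad g''=\frac{-4}{(1+u)^3},\qquad\varphi'=1-\frac4{(1+u)^2},\qquad\varphi''=\frac8{(1+u)^3}.$$

(a) If $Y_i\ge1/4$, then $p_i=0$. Otherwise $|g(\ell_j)|<1/2$ for all $j\ne i$, so
$$\ln\ell_j=2\operatorname{artanh}g(\ell_j)\ge2g(\ell_j)-2g(\ell_j)^2.$$
Hence $\prod_{j\ne i}\ell_j\ge e^{2X_i}(1-2Y_i)\ge f(X_i)-4Y_i$.

(b) We have $|\partial_iG|=|f'g'+3\varphi'|\le4+9$, and
$$\partial_i^2G=f''g'^2+f'g''+3\varphi''\ge\frac{-16-8+24}{(1+\ell_i)^3}=0.$$

(c) The partial derivatives of $f(X_i)-8Y_i$ are at most $4+32$ in absolute value. The second partial derivatives of $G$ are at most $48$ in absolute value.

(d) Use $|f(X_0)-f(X_i)|\le2|g(\ell_i)|$ and $|f(X_i)-p_i|\le8Y_i\le8\sum_j\varphi(\ell_j)$. □

For active $t$, put $\Phi_t=\langle W_tG(\ell_t)\rangle$. Then $\Phi_0=1$. Lemmas 8 and 9(d), with Cauchy–Schwarz, give
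$$|\Phi_t-\langle W_tp_i(\ell_t)\rangle|\le2\sqrt{12\rho}+66n\rho\le66\varepsilon\qquad(0\le i\le n).\tag{7}$$

The *tests* of client $i$ at time $t$ are the three functions $1$, $p_i(\ell_t)/2$ and $\partial_iG(\ell_t)/13$ of $\theta$. Define
$$\xi=\max|\langle W_tw(L_S-1)\rangle|,$$
where the maximum is over active times $t$, clients $i$, tests $w$ of client $i$ at time $t$, and subsets $S\subseteq U_{i,t}$. Always $\xi\le2^{m+1}$. The next lemma removes all dependence on the number of rounds.

**Lemma 10.** $\mathbb E_0\xi\le6\sqrt\rho$.

*Proof.* Let $\nu_t$ be the null law of all the data given $\mathcal H_t$. Time 0 is a *checkpoint*. A later time is a checkpoint if it exposes an example, or if $\nu_t$ is more than $\eta$ in total variation from its value at the previous checkpoint.

Let $t_0\le t_1\le\cdots$ be the checkpoints, padded with $\sigma$. Since $\nu_t$ is a martingale, $\mathbb E_0\,\mathrm{KL}(\nu_{t_{j+1}}\|\nu_{t_j})$ equals the expected drop in entropy between these two times. The drops sum to at most $nm(b+1)$. By Pinsker's inequality, each checkpoint caused by total variation has divergence at least $2\eta^2$. So the expected number of active checkpoints is at most $J$.

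At each active checkpoint, apply (6) to the three tests of each client. By (5), the conditional probability that some client's hidden sample meets one of its three exceptional sets is at most $6nM/K$. The probability that this ever happens is at most $6nMJ/K$. This event therefore contributes at most $2^{m+1}\cdot6nMJ/K\le\rho$ to $\mathbb E_0\xi$.

Suppose it never happens. From one checkpoint until just before the next, $W_t$ and the hidden samples are unchanged. Each $\ell_{j,t}(\theta)$ stays within $2^m\eta$ of its value at the checkpoint. By Lemma 9(c), each test stays within $18n2^m\eta$ of its value there. Hence
$$\xi\le4\sqrt\rho+36n4^m\eta\le5\sqrt\rho.\qquad\square$$

For a step $t\le\sigma$ with speaker $i$, write $\ell_t^+=\mathbb E_0[L_{U_{i,t-1}}\mid\mathcal H_t]$. Then $\Lambda_t=W_{t-1}\,\ell_t^+\prod_{j\ne i}\ell_{j,t-1}$. Define
$$\Lambda^\circ=\begin{cases}W_\sigma\,p_0(\ell_\sigma)&\text{if }\sigma\text{ is active},\\ W_{\sigma-1}\,p_i(\ell_{\sigma-1})\,\ell_\sigma^+&\text{otherwise, where }i\text{ is the speaker at step }\sigma.\end{cases}$$
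By Lemma 9(a), $0\le\Lambda^\circ\le\Lambda_\sigma$. We now show that $\Lambda^\circ$ carries almost all the probability.

**Lemma 11.** $\mathbb E_0\langle\Lambda^\circ\rangle\ge1-353k\varepsilon$.

*Proof.* If $\sigma$ is inactive, set $\Phi_\sigma=\langle\Lambda^\circ\rangle$. For a step $t\le\sigma$ with speaker $i$, let $\xi_t=\mathbb E_0[\xi\mid\mathcal H_t]$ and
$$A_t=\bigl\langle W_{t-1}\,\partial_iG(\ell_{t-1})\,(\ell_t^+-\ell_{i,t-1})\bigr\rangle.$$
The $A_t$ are martingale differences under $\mathbb P_0$.

If step $t$ exposes nothing, then $W_t=W_{t-1}$ and $\ell_{i,t}=\ell_t^+$. Convexity gives $\Phi_t-\Phi_{t-1}\ge A_t$.

Suppose instead that step $t$ exposes a nonempty set $D\subseteq U_{i,t-1}$. Split $\ell_t^+-\ell_{i,t-1}$ into $\ell_t^+-1$ and $1-\ell_{i,t-1}$. The definition of $\xi$ and Lemma 8 give
$$A_t\le13\xi_t+65\sqrt\rho.$$
Write $p=p_i(\ell_{t-1})$. This equals $p_i(\ell_t)$, because $p_i$ omits the speaker. There are two cases.

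- If $t$ is active, then $W_t=W_{t-1}L_D$. Applying (7) at times $t$ and $t-1$ gives
$$\Phi_t\ge\langle W_{t-1}pL_D\rangle-66\varepsilon\ge\Phi_{t-1}-2\xi-132\varepsilon.$$
Taking the conditional expectation given $\mathcal H_t$ replaces $\xi$ by $\xi_t$.
- If $t$ is inactive, then
$$\Phi_t=\mathbb E_0\bigl[\langle W_{t-1}pL_{U_{i,t-1}}\rangle\mid\mathcal H_t\bigr]\ge\Phi_{t-1}-2\xi_t-66\varepsilon.$$

So for every $t\le\sigma$,
$$\Phi_t-\Phi_{t-1}\ge A_t-\mathbf 1\{\text{step }t\text{ exposes an example}\}\,(15\xi_t+197\varepsilon).$$
The indicator is determined by $\mathcal H_t$ and is nonzero at most $k$ times. Summing and applying Lemma 10,
$$\mathbb E_0\Phi_\sigma\ge1-k(15\,\mathbb E_0\xi+197\varepsilon)\ge1-287k\varepsilon.$$
Finally, $\langle\Lambda^\circ\rangle\ge\Phi_\sigma-66\varepsilon$ by (7). □

**The decoder.** Number the auditor's questions consecutively. The hint lists the numbers of the first $k$ questions with a positive answer, using $s$ bits each. Every question is determined by the earlier messages and answers. The decoder can therefore replay the audit from $\Pi$ and the hint, and output the first $k$ exposed pairs. On an invalid hint it outputs arbitrary pairs.

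If $\mathsf{Rec}$ fails, one of the following three disjoint events occurs. Each is determined by $\mathcal H_\sigma$.

- $B_1$: the protocol ends at an active time.
- $B_2$: fewer than $k$ examples are exposed at time $\sigma$, and $\langle W_\sigma\rangle>2$.
- $B_3$: the $k$-th positive answer occurs by time $\sigma$, but its number exceeds $2^s$.

On $B_1$, the history contains the whole transcript. So $F=(1-2\mathcal R)_+\mathbf 1_{B_1}+\mathbf 1_{B_2\cup B_3}$ is a $[0,1]$-valued function of $(\theta^*,\mathcal H_\sigma)$. It dominates the random variable in the theorem. Since $\mathbb E_0\langle\Lambda_\sigma\rangle=1$, Lemma 11 gives
$$\mathbb EF=\mathbb E_0\langle\Lambda_\sigma F\rangle\le\mathbb E_0\langle\Lambda^\circ F\rangle+353k\varepsilon.\tag{8}$$

On $B_1$ we have $\Lambda^\circ\le2W_\sigma$. As a function of the target, $1-2\mathcal R=\mathbb E_x[L_{\{(x,\hat h(x))\}}-1]$. Apply (6) with $w=\mathbf 1\{\mathcal R<1/2\}$ and average over $x$. This gives
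$$\langle W_\sigma(1-2\mathcal R)_+\rangle\le4\sqrt\rho+2M2^{-b}\le5\sqrt\rho.$$
So $B_1$ contributes at most $10\sqrt\rho$ to the first term on the right of (8).

On $B_2\cup B_3$ we have $\langle\Lambda^\circ\rangle\le4+2\xi_\sigma$. Each exposing step changes $\langle W\rangle$ by at most $\xi$, and $\langle W_0\rangle=1$. Hence
$$\mathbb P_0(B_2)\le\mathbb P_0(k\xi>1)\le6k\sqrt\rho.$$
Each question is answered positively with conditional probability at least $1/K$. So the expected number of questions asked until the $k$-th positive answer, or until the audit stops, is at most $kK$. Markov's inequality gives
$$\mathbb P_0(B_3)\le kK2^{-s}\le k\rho.$$
These two events contribute at most $28k\sqrt\rho+12\sqrt\rho$. Altogether, $\mathbb EF\le403k\varepsilon$. □

### C.3 Proofs of Corollary 4 and Theorem 5

*Proof of Corollary 4.* Take $\rho=1/(nd^5)$. For a typical class, $\tau=\rho/2$ and
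$$\Gamma2^{k-d}\le\frac{4m(b+2)}{nbd^7}\le\rho/2.$$
For the explicit class, $\tau=0$ and $\Gamma2^{k-d}\le3/(nd^6)\le\rho$.

The bounds on $s$ follow from the values of $M$ in Lemma 2. In the explicit case, we also use that $k\ge1$ forces $m,\log n,\log b\le d$. For large $C_0$, both cases give $s\le b/2$.

Since $k\le d$, the error term in Theorem 3 is at most $C(d^{-3/2}+d^{-4})\le1/d$. Hence $\mathbb E(1-2\mathcal R)\le\Pr(\mathsf{Rec})+1/d$. □

The remaining proofs use one consequence of Lemma 2(a). In a typical class, for $\theta\ne\theta^*$ and $j\le2d$,
$$\Pr(h_\theta\text{ agrees with }j\text{ independent examples})\le2^{-j}\Bigl(1+\frac1{2d}\Bigr)^j\le e2^{-j}.\tag{9}$$

*Proof of Theorem 5.* The centralized learner returns a consistent hypothesis. By (9) with $j=2d$, it errs with probability at most $e2^{-d}$. Against the uniform prior, its KL term is at most $d\ln2$. This is $o(b(d-m))$, because $m=o(b)$.

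For the federated lower bound, take $k=\lfloor\Delta-\log(bd^7)\rfloor$ and the decoder of Corollary 4. Compare the true law of $(\theta^*,\text{data},\Pi)$ with the law in which $\Pi$ is drawn from the prior, independently of the inputs. The divergence between these two laws is the expected KL term. Apply data processing to the event $\mathsf{Rec}$, using (4) under the first law and (2) under the second:
$$\frac{\mathbb E\,\mathrm{KL}}{\ln2}\ge\Bigl(1-2r-\frac1d\Bigr)k(b-s-\log m)-1=(1-2r-o(1))\,b(d-m).$$

For the upper bound, consider the following *basic protocol*.

1. Clients other than client $n$ publish $k_0=d-m+\lceil\log d\rceil$ examples from fixed positions. This is possible because $nm\ge2d$. Let $V$ be the set of hypotheses consistent with them.
2. If $|V|\le2^m$, client $n$ sends the index in $V$ of the first hypothesis consistent with its own data, and this is the output. Otherwise the output is arbitrary.

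By (9) and Markov's inequality, $|V|>2^m$ has probability at most $e/d$. The probability that a wrong hypothesis survives all $k_0+m$ examples is also at most $e/d$. The transcript has at most $k_0(b+1)+m=(1+o(1))\,b(d-m)$ bits.

The server runs this protocol with probability $1-2r+O(1/d)$. Otherwise it outputs a constant predictor with a random sign, which has expected risk $1/2$. With a suitable constant in the $O(1/d)$ term, the overall expected risk is at most $r$. Let the prior make the same random choices and be uniform on the clients' bits. The expected KL term is then at most $(1-2r+o(1))\,b(d-m)\ln2$.

Subtracting the two KL terms and dividing by $2nm-1$ completes the proof. □

### C.4 Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* If $n<d^4$, use the basic protocol, for which $k_0\le\Delta+6\log d$. Otherwise let $k=\max\{0,\lceil\Delta+4\log d\rceil\}$. Then $k\le d-m$ and $2^{d-k-m}\le n/d^4$. The protocol has three rounds.

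1. Clients publish $k$ examples from fixed positions. The set $V$ of consistent hypotheses is split, in a fixed order, into blocks of size $\max\{1,\lfloor2^m/d\rfloor\}$. The last block may be smaller.
2. Each block goes to a new client. That client names the first hypothesis in the block consistent with its data, or reports that there is none. This takes at most $m$ bits.
3. Each named hypothesis goes to $2d$ new clients. Each checks it on one example and returns one bit. The server outputs a hypothesis that passes all its checks.

The output is arbitrary if the clients run out or no hypothesis passes.

By (9), $\mathbb E|V|\le4\cdot2^{d-k}$. Full blocks have size at least $2^m/(2d)$. So with probability at least $1-1/d$, there are at most $1+8n/d^2$ blocks. In that case the protocol uses at most $k+(2d+1)(1+8n/d^2)\le n$ clients.

By (9), the client assigned the block of $\theta^*$ names $\theta^*$ with probability at least $1-e/d$. The probability that any wrong hypothesis passes the third round is at most $2^d\cdot e4^{-d}$. So the output is $\theta^*$ with probability $1-O(1/d)$.

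It remains to bound reconstruction, for either protocol. Fix $\theta^*$, the published examples and the hint. Also fix $j$ positions in the decoder's output, a client for each position, and the messages of those clients. There are at most $(k'n2^m)^j$ such choices.

Run the protocol with these messages substituted for the real ones. The resulting transcript is independent of the chosen clients' unpublished inputs. So the $j$ designated pairs are unpublished examples of those clients with probability at most $(m2^{-b})^j$. Every success in the real execution is a success for one of these choices. A union bound over the choices and the $2^H$ hints proves the claim. □

*Proof of Corollary 7.* The centralized bound was shown in the proof of Theorem 5.

For (i), apply Corollary 4 with $k=1$. Confidentiality gives $1/d\ge1-2\,\mathbb E\mathcal R-1/d$, which is the claim.

For (ii), the protocol of Theorem 6 publishes nothing. Taking $j=k'=1$ and $H=\lfloor b/2\rfloor$ gives $\Pr(\mathsf{Rec})\le nm2^{m-b/2}$. By (1), this is at most $1/d$. □
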